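# Limits of Symmetrization in PAC-Bayesian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging hypotheses over a symmetry group cannot increase the KL term of a PAC-Bayesian bound. Beck and Ochs extended this principle to non-compact groups and non-invariant data by averaging with the conditional law of the input on each orbit. We determine how much their operator can save. For every prior, a generic input distribution makes the saving exactly zero for all posteriors. For ReLU networks, Gaussian inputs and a finite group, the saving equals the classical one for the subgroup that preserves the distribution.

We then optimize the posterior after averaging. For Matérn-type priors, we find the sharp worst-case exponent of the KL term as a function of the smoothness of the input density. Below an explicit threshold, their operator can be polynomially worse than Haar averaging, even for densities arbitrarily close to an invariant one. This loss is forced by requiring that symmetrization never increase the risk. For positive continuous densities, it disappears if the excess risk may grow by any fixed factor above one.

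## 1. Introduction

When labels respect a symmetry, a predictor can be improved by averaging it over transformed inputs. PAC-Bayesian theory explains this through two inequalities: averaging does not increase a convex risk, and it does not increase the KL divergence between posterior and prior. Lyle et al. (2020) proved both for compact groups and invariant data. Beck and Ochs (2026) removed these two restrictions with an operator $\mathcal Q$ that weights each transformation by its conditional probability.

Neither inequality says how large the benefit is. For invariant data it can be very large, because averaging annihilates whole directions of the hypothesis space. A group of dimension $k$ then removes $k$ dimensions from a nonparametric problem. One might expect a similar gain from $\mathcal Q$, at least for nearly invariant data.

In this work, we show that this expectation fails, and we quantify the failure. The weights of $\mathcal Q$ change from orbit to orbit, so it converts variation along orbits into variation between orbits, which the posterior must still pay for. We obtain two kinds of results.

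1. **Fixed posterior.** The KL inequality is generically an equality, for any group and any prior (Theorem 3.2). For ReLU networks with Gaussian inputs and a finite group, only the symmetries of the distribution reduce the KL term (Theorem 3.4).
2. **Optimized posterior.** For a Matérn-type prior of order $s$ in dimension $d=k+q$, the full reduction to dimension $q$ is guaranteed exactly when the input density has smoothness at least $\frac kd(s-\frac q2)$. We give the sharp exponent at every lower smoothness (Theorem 4.3).

### 1.1 Related Work

Lyle et al. (2020) call the decrease in KL the *symmetrization gap*. They note that it vanishes when the posterior density is constant on the fibres of the averaging map. Elesedy and Zaidi (2021) prove a strict risk benefit for invariant data. Tahmasebi and Jegelka (2023) establish the dimension reduction for kernel regression, with an invariant kernel that does not depend on the input distribution. Aladrah and Anselmi (2026) and Honavar et al. (2026) study the KL saved by identifying parameters that define the same function. We work with functions, so that saving has already been taken.

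For non-invariant data, Shao et al. (2022) and Lawrence et al. (2025) show that augmentation or Haar averaging can hurt. Those methods ignore the input distribution, and $\mathcal Q$ is the natural remedy. Our lower bounds apply to this remedy, even when the distribution is known exactly. Zhou et al. (2026) apply the corresponding orthogonal projection for non-compact groups. They observe experimentally that training on invariant features matches or beats it.

Our genericity argument is in the spirit of Mañé's (1981) projection theorem and of generic completeness in econometrics (Andrews, 2011). Here the admissible operators are conditional expectations onto one fixed $\sigma$-algebra, and they have large kernels. The connection between small-ball probabilities and learning rates is standard (van der Vaart and van Zanten, 2008; Castillo, 2008). Lemma A.2 adapts the link with finite-dimensional approximation developed by Li and Linde (1999). Our extremal densities use the Golay–Rudin–Shapiro recursion (Rudin, 1959).

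### 1.2 Preliminaries and Notations

Hypotheses are elements of $L^2(P_X)$, where $P_X$ is the input law. Priors $\Pi$ and posteriors $\rho$ are Borel probability measures on this space. We write $\rho[\Phi]=\int\Phi\,d\rho$, and $T_*\rho$ for a pushforward. Every measurable map $T$ satisfies the data-processing inequality
$$D_{\rm KL}(T_*\rho\|T_*\Pi)\le D_{\rm KL}(\rho\|\Pi).\tag{1}$$
Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the fixed problem. They never depend on the accuracy $\varepsilon$, the sample size or a scale index.

**Theorem 1.1** (McAllester, 2003). *Let $\mathcal R$ and $\hat{\mathcal R}$ be the risk and the empirical risk on $n$ i.i.d. examples, for a loss in $[0,1]$. With probability at least $1-\delta$, all $\rho$ satisfy*
$$\rho[\mathcal R]\le B_\Pi(\rho):=\rho[\hat{\mathcal R}]+\sqrt{\frac{D_{\rm KL}(\rho\|\Pi)+\log\frac1\delta+\log n+2}{2n-1}}.$$

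**Theorem 1.2** (Anderson, 1955). *If $\xi\in\mathbb R^N$ has a symmetric log-concave density and $A$ is symmetric and convex, then $\mathbb P(\xi\in A+v)\le\mathbb P(\xi\in A)$ for all $v$.*

## 2. Problem Setup

Like Beck and Ochs, we consider a free action with a measurable set of orbit representatives.

**Assumption 2.1.** The input space is $\mathcal G\times\mathcal Z$, with both factors standard Borel, and the group acts by $h\cdot(g,z)=(hg,z)$. We call $g$ the *pose*. The input law is $P_X(dg,dz)=\kappa(z,dg)\,\mu(dz)$. The output is $Y=f^*(X)+\Xi$, where $f^*\in L^2(P_X)$ is invariant and $\Xi$ is independent, centred and square integrable.

For the squared loss, the excess risk is $\mathcal E(f)=\|f-f^*\|^2$. The averaging operator of Beck and Ochs is
$$\mathcal Qf(z)=\int_{\mathcal G}f(g,z)\,\kappa(z,dg),$$
the orthogonal projection onto the invariant functions. Their Theorem 4.3 shows that $\mathcal Q$ does not increase the risk and replaces $B_\Pi(\rho)$ by $B_{\mathcal Q_*\Pi}(\mathcal Q_*\rho)$.

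**Remark 2.2.** If $\mathcal G$ also acts on the real outputs by isometries, replace $f(g,z)$ by $g^{-1}\cdot f(g,z)$ and transform the label in the same way. This preserves losses and divergences and turns equivariance into invariance.

The requirement that the risk never increase determines the operator.

**Proposition 2.3.** *Let $T$ be any map from $L^2(P_X)$ to its invariant functions. If $\|Tf-f^*\|\le\|f-f^*\|$ for all $f$ and all invariant $f^*$, then $T=\mathcal Q$. If $T$ is a linear projection onto the invariant functions, one $f^*$ suffices.*

*Proof.* Put $u=Tf-\mathcal Qf$ and take $f^*=\mathcal Qf-\lambda u$. By Pythagoras,
$$(1+\lambda)^2\|u\|^2\le\|f-\mathcal Qf\|^2+\lambda^2\|u\|^2.$$
Letting $\lambda\to\infty$ gives $u=0$. For a linear projection, $Tf-f^*=T(f-f^*)$. The inequality for one target then says $\|T\|\le1$, which implies it for all targets. ∎

The next two sections ask how much $\mathcal Q$ saves, first for a given posterior and then for the best one.

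## 3. Symmetrization with a Fixed Posterior

Although $\mathcal Q$ has a large kernel, it can be injective on a set that carries the prior.

**Lemma 3.1.** *Let $T$ be a continuous map between separable Hilbert spaces that is injective on a $\sigma$-compact set $S$ with $\Pi(S)=1$. Then (1) is an equality for every $\rho\ll\Pi$.*

*Proof.* For every closed $A$, the set $T(A\cap S)$ is $\sigma$-compact. Hence the inverse of $T|_S$ is Borel on $T(S)$. Applying (1) to this inverse gives the reverse inequality. ∎

Fix any input law $P_0=\mu\otimes\kappa_0$ and $0<\eta<1$. Consider the perturbations of its pose distribution,
$$\mathcal D_\eta=\Big\{p\in L^\infty(P_0):\ \|p-1\|_\infty\le\eta,\ \int p(g,z)\,\kappa_0(z,dg)=1\ \ \mu\text{-a.e.}\Big\}.$$
This is a complete metric space under the $L^\infty$ distance. The laws $pP_0$ all have the same $L^2$ space, with equivalent norms. Let $\mathcal Q_p$ be the averaging operator of $pP_0$.

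**Theorem 3.2.** *Suppose $\mu$ has no atoms. For every prior $\Pi$, there is a dense $G_\delta$ set of $p\in\mathcal D_\eta$ such that*
$$D_{\rm KL}\big((\mathcal Q_p)_*\rho\,\|\,(\mathcal Q_p)_*\Pi\big)=D_{\rm KL}(\rho\|\Pi)\qquad\text{for all }\rho\ll\Pi.$$

*Proof.* See Appendix B. ∎

**Remark 3.3.** The theorem needs no compactness of the group and no restriction on the hypothesis class. The equality holds for all posteriors at once, including data-dependent ones. Thus Lemma 3.4 of Beck and Ochs cannot be strengthened uniformly over any neighbourhood $\mathcal D_\eta$. The strict decrease described in their Remark 4.4 generically does not occur.

### 3.1 Gaussian Inputs

The effect also appears for familiar smooth distributions. Call $f:\mathbb R^N\to\mathbb R$ *piecewise polynomial* if it is polynomial on each of countably many Borel sets that cover $\mathbb R^N$ up to a null set. This includes ReLU networks of every width and depth, with or without max pooling.

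**Theorem 3.4.** *Let $\mathcal G\subset{\rm GL}_N(\mathbb R)$ be finite and let $P_X$ be a nondegenerate Gaussian. Let $\mathcal G_0$ be the subgroup that preserves $P_X$, and put*
$$\mathcal Af(x)=\frac1{|\mathcal G_0|}\sum_{g\in\mathcal G_0}f(gx).$$
*If $\Pi$ is carried by a Borel set of piecewise polynomial functions, then*
$$D_{\rm KL}(\mathcal Q_*\rho\|\mathcal Q_*\Pi)=D_{\rm KL}(\mathcal A_*\rho\|\mathcal A_*\Pi)\qquad\text{for all }\rho\ll\Pi.$$

*Proof.* See Appendix B. ∎

**Remark 3.5.** The action is free outside a null set, so Assumption 2.1 applies. The right-hand side is the KL term that Lyle et al. already obtain from $\mathcal G_0$. The remaining symmetries of the labels save nothing further. Appendix C gives a two-dimensional example.

## 4. Symmetrization with an Optimized Posterior

An injective operator can still help by shrinking directions that the posterior then no longer needs to control. We therefore measure the KL divergence needed to reach a given accuracy.

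**Definition 4.1.** For a bounded linear operator $T$ on $L^2(P_X)$, let
$$K_T(\varepsilon)=\inf\big\{D_{\rm KL}(\rho\|T_*\Pi):\ \rho[\mathcal E]\le\varepsilon^2\big\}.$$

We compute its order on the torus, where $\mathbb T=\mathbb R/\mathbb Z$. For $\nu\in\mathbb Z^d$, put
$$e_\nu(x)=e^{2\pi{\rm i}\nu\cdot x},\qquad \phi_\nu={\rm Re}\,e_\nu+{\rm Im}\,e_\nu,\qquad\langle\nu\rangle=(1+\|\nu\|_2^2)^{1/2}.$$
The $\phi_\nu$ form a real orthonormal basis for Lebesgue measure, and $|\phi_\nu|\le\sqrt2$.

**Assumption 4.2.** Let $\mathcal G=\mathbb T^k$ and $\mathcal Z=\mathbb T^q$, with $k,q\ge1$ and $d=k+q$. Let $\mu$ be uniform and let $s>d/2$. The prior is the law of
$$F=\sum_{\nu\in\mathbb Z^d}\langle\nu\rangle^{-s}\xi_\nu\phi_\nu,$$
where the $\xi_\nu$ are i.i.d., either standard Gaussian or uniform on $[-1,1]$. The target is $f^*=\sum_{l\in\mathbb Z^q}\langle l\rangle^{-s}\theta_l\phi_{(0,l)}$ with $|\theta_l|\le\frac12$.

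The series for $F$ converges in mean square in $L^2(P_X)$ for every $P_X$. Gaussian coefficients give a periodic Matérn process.

A positive density is *$t$-smooth* if its uniform distance from the trigonometric polynomials of degree $M$ in each variable is $O(M^{-t})$. For non-integer $t$, this is the Hölder condition $C^t$. Write $\mathcal Q_{\rm Haar}$ for uniform averaging over $\mathcal G$, and define
$$\beta_{\rm raw}=\frac sd-\frac12,\qquad\beta_{\rm inv}=\frac sq-\frac12,\qquad\beta_t=\min\Big\{\beta_{\rm inv},\ \beta_{\rm raw}+\frac k{2d}+\frac tq\Big\}.$$

The following is our main result.

**Theorem 4.3.** *Suppose Assumptions 2.1 and 4.2 hold. Fix $t>0$ and $0<\eta\le\frac12$. The following hold as $\varepsilon\to0$.*

*(i) For every pose kernel $\kappa$,*
$$\varepsilon^{-1/\beta_{\rm inv}}\lesssim K_{\mathcal Q}(\varepsilon)\lesssim\varepsilon^{-1/\beta_{\rm raw}}.$$
*The lower bound holds for every bounded linear $T$ that fixes the invariant functions. If $P_X\ge\frac12{\rm Leb}$, then $K_{\rm Id}(\varepsilon)\asymp\varepsilon^{-1/\beta_{\rm raw}}$ and $K_{\mathcal Q_{\rm Haar}}(\varepsilon)\asymp\varepsilon^{-1/\beta_{\rm inv}}$.*

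*(ii) There is a kernel with $\kappa(z,\cdot)\ge(1-\eta){\rm Leb}$ for all $z$ such that*
$$K_{\mathcal Q}(\varepsilon)\gtrsim\big(\varepsilon\log^2(1/\varepsilon)\big)^{-1/\beta_{\rm raw}}.$$

*(iii) If $P_X$ has a $t$-smooth density, then $K_{\mathcal Q}(\varepsilon)\lesssim\varepsilon^{-1/\beta_t}$.*

*(iv) There is a $t$-smooth density $p$ with $\|p-1\|_\infty\le\eta$ such that*
$$K_{\mathcal Q}(\varepsilon)\asymp\varepsilon^{-1/\beta_t}.$$

*Proof.* See Appendix A. ∎

**Remark 4.4.** By (i), no linear symmetrization can do better than replace the dimension $d$ by $q$. By (ii), a small perturbation in total variation can remove this entire gain, up to logarithms. By (iii) and (iv), the full gain holds for all $t$-smooth densities if and only if
$$t\ge t^*:=\frac kd\Big(s-\frac q2\Big).$$
As $t\downarrow0$, the guaranteed gain is that of $k/2$ additional derivatives, with the dimension still equal to $d$.

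By Proposition 2.3, no other deterministic operator avoids this loss while never increasing the risk. An arbitrarily small relaxation does avoid it.

**Corollary 4.5.** *In the setting of Theorem 4.3, let $P_X$ have a positive continuous density $p$, and let $\tau>0$. There is a linear projection $T$ onto the invariant functions such that*
$$\mathcal E(Tf)\le(1+\tau)\,\mathcal E(f)\quad\text{for all }f,\qquad K_T(\varepsilon)\asymp\varepsilon^{-1/\beta_{\rm inv}}.$$
*The first inequality holds for every invariant target.*

*Proof.* The Fejér means $\tilde p$ of $p$ are positive trigonometric polynomials with $\int\tilde p(g,z)\,dg=1$, and they converge uniformly to $p$. Choose one with $\tilde p\le(1+\tau)p$, and set $Tf(z)=\int f(g,z)\tilde p(g,z)\,dg$. Jensen's inequality gives
$$\mathcal E(Tf)\le\int(f-f^*)^2\tilde p\le(1+\tau)\mathcal E(f).$$
The excess risk of an invariant function depends on $P_X$ only through $\mu$. We may therefore apply parts (i) and (iii) to $\tilde p$, which is $t^*$-smooth. ∎

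### 4.1 PAC-Bayesian Bound

These exponents determine both the optimized bound and the true risk of its minimizers. Take uniform coefficients, $s>d$ and $\Xi=0$. The hypotheses, their averages and the target are then bounded by $b=\sqrt2\sum_\nu\langle\nu\rangle^{-s}$. On $[-b,b]$, the loss $(\hat y-y)^2/(4b^2)$ is convex and lies in $[0,1]$, as Beck and Ochs require.

**Corollary 4.6.** *Let $P_X$ have the density from Theorem 4.3(iv). Let $(T,\beta)$ be $({\rm Id},\beta_{\rm raw})$, $(\mathcal Q,\beta_t)$ or $(\mathcal Q_{\rm Haar},\beta_{\rm inv})$, and put $B^*=\inf_\rho B_{T_*\Pi}(\rho)$. For fixed $\delta$ and large $n$, with probability at least $1-2\delta$, every $\rho$ with $B_{T_*\Pi}(\rho)\le2B^*$ satisfies*
$$\rho[\mathcal R]\asymp B^*\asymp r_n:=n^{-2\beta/(4\beta+1)}.$$

*Proof.* We have $K_T(\varepsilon)\asymp\varepsilon^{-1/\beta}$ and $r_n^{-1/(2\beta)}=nr_n^2$. Hence some data-independent posterior has risk $O(r_n)$ and divergence $O(nr_n^2)$. Markov's inequality for its empirical risk gives $B^*\lesssim r_n$ with probability at least $1-\delta$.

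On this event, each $\rho$ in the statement has divergence $O(nr_n^2)$. For small enough $c$, this is less than $K_T(\sqrt{cr_n})$, so $\rho[\mathcal E]>cr_n$. Theorem 1.1 gives $\rho[\mathcal R]\le2B^*$ outside another event of probability at most $\delta$. Since $\mathcal R=\mathcal E/(4b^2)$, the claim follows. ∎

For example, $k=3$, $q=1$, $s=9/2$ and $t=1/2$ give the following orders.

| Operator | KL needed for excess risk $\varepsilon^2$ | Optimized bound and true risk |
|---|---|---|
| No averaging | $\varepsilon^{-8/5}$ | $n^{-5/14}$ |
| $\mathcal Q$ | $\varepsilon^{-2/3}$ | $n^{-3/7}$ |
| $\mathcal Q_{\rm Haar}$ | $\varepsilon^{-1/4}$ | $n^{-8/17}$ |

### 4.2 Discussion of the Contribution

The results limit the theorem of Beck and Ochs in two directions. For their operator, the KL inequality is generically exact, and the optimized exponent need not improve. With a different operator, the bound can improve polynomially, and $\beta_{\rm inv}$ is the limit for linear symmetrization.

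The torus is a convenience, since the formula for $\mathcal Q$ does not involve the group law. In any $k$-dimensional Lie group, we can place the poses in a chart identified with $(0,1)^k$. Theorem 4.3 then holds in those coordinates, with the uniform law on the chart replacing Haar measure. This gives examples for translations, scalings and the Lorentz group.

The exponents are specific to the squared loss and the priors of Assumption 4.2. Parts (ii) and (iv) are worst-case constructions, and an individual rough distribution may behave better.

## 5. Conclusion

For non-invariant data, the operator that is guaranteed not to increase the risk need not simplify the prior. It generically leaves the KL divergence unchanged. Its benefit for an optimized posterior depends on the regularity of the input density, with a sharp threshold for the full dimension reduction. Whether randomized symmetrization can combine exact risk monotonicity with the optimal exponent remains open.

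## References

- Aladrah, N. and Anselmi, F. (2026). PAC–Bayes bounds on quotient parameter spaces: geometry-induced implicit-bias priors. arXiv:2607.18422.
- Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS* 6.
- Andrews, D. W. K. (2011). Examples of $L^2$-complete and boundedly-complete distributions. Cowles Foundation Discussion Paper 1801.
- Beck, A. and Ochs, P. (2026). Symmetries in PAC-Bayesian learning. *ICML*. arXiv:2510.17303.
- Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2.
- Elesedy, B. and Zaidi, S. (2021). Provably strict generalisation benefit for equivariant models. *ICML*.
- Honavar, V. G., Keshri, S. K., Ashtekar, N. and Liu, Z. (2026). PAC-Bayes beyond parameter space. arXiv:2608.11465.
- Lawrence, H., Hofgard, E., Portilheiro, V., Chen, Y., Smidt, T. and Walters, R. (2025). To augment or not to augment? Diagnosing distributional symmetry breaking. arXiv:2510.01349.
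- Li, W. V. and Linde, W. (1999). Approximation, metric entropy and small ball estimates for Gaussian measures. *Ann. Probab.* 27.
- Lyle, C., van der Wilk, M., Kwiatkowska, M., Gal, Y. and Bloem-Reddy, B. (2020). On the benefits of invariance in neural networks. arXiv:2005.00178.
- Mañé, R. (1981). On the dimension of the compact invariant sets of certain non-linear maps. *Lecture Notes in Math.* 898.
- McAllester, D. (2003). PAC-Bayesian stochastic model selection. *Machine Learning* 51.
- Rudin, W. (1959). Some theorems on Fourier coefficients. *Proc. AMS* 10.
- Shao, H., Montasser, O. and Blum, A. (2022). A theory of PAC learnability under transformation invariances. *NeurIPS*.
- Tahmasebi, B. and Jegelka, S. (2023). The exact sample complexity gain from invariances for kernel regression. *NeurIPS*.
- van der Vaart, A. and van Zanten, H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.* 36.
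- Zhou, W., Foit, V. F., Hogg, D. W. and Villar, S. (2026). Enforcing symmetries on pre-trained ML models for physics. arXiv:2611.08992.

## A. Appendix: Proof of Theorem 4.3

We first prove general lower and upper estimates for $K_T$ and then apply them to the four parts. Write $\nu=(m,l)\in\mathbb Z^k\times\mathbb Z^q$, let $|\cdot|$ be the maximum norm, and put $a=s-q/2$. Then
$$\beta_{\rm inv}=\frac aq,\qquad\beta_t=\min\Big\{\frac aq,\ \frac ad+\frac tq\Big\}.$$

Let $\psi(r)=\mathbb P(\|TF-f^*\|\le r)$. We have
$$\tfrac34\log\frac1{\psi(2\varepsilon)}-\log2\ \le\ K_T(\varepsilon)\ \le\ \log\frac1{\psi(\varepsilon)}.\tag{2}$$
For the upper bound, condition $T_*\Pi$ on the ball of radius $\varepsilon$ around $f^*$. For the lower bound, Markov's inequality shows that an admissible posterior gives mass at least $3/4$ to the ball of radius $2\varepsilon$. Now apply (1) to the indicator of that ball.

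**Lemma A.1.** *Let $\Lambda\subset\mathbb Z^d$ have $D$ elements, and let $(u_\nu)_{\nu\in\Lambda}$ be orthonormal in $L^2(P_X)$. Suppose the matrix with entries $\langle\nu\rangle^{-s}\int(T\phi_\nu)u_{\nu'}\,dP_X$, for $\nu,\nu'\in\Lambda$, is diagonal, with diagonal entries $|\sigma_\nu|\ge\sigma$. Then*
$$K_T(\varepsilon)\ge\tfrac34D-\log2\qquad\text{whenever }\varepsilon\le\sigma\sqrt D/30.$$

*Proof.* Condition on the coefficients outside $\Lambda$. By Bessel's inequality,
$$\|TF-f^*\|^2\ge\sum_{\nu\in\Lambda}(\sigma_\nu\xi_\nu+b_\nu)^2$$
for constants $b_\nu$. The joint density of $(\xi_\nu)_{\nu\in\Lambda}$ is at most one. The unit ball of $\mathbb R^D$ has volume at most $(5/\sqrt D)^D$. Hence
$$\psi(2\varepsilon)\le\Big(\frac{10\varepsilon}{\sigma\sqrt D}\Big)^D\le e^{-D},$$
and (2) applies. ∎

**Lemma A.2.** *Let $T$ fix the invariant functions, let $0<\beta\le a/q$, and put*
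$$W=\sum_{\nu:\,m\ne0}\langle\nu\rangle^{-s}\xi_\nu T\phi_\nu.$$
*Suppose that for each $j\ge1$ there is a subspace $V_j$ with $\dim V_j\lesssim j$ and $\mathbb E\,{\rm dist}(W,V_j)^2\lesssim j^{-2\beta}$. Then $K_T(\varepsilon)\lesssim\varepsilon^{-1/\beta}$.*

*Proof.* We have $TF-f^*=U+W$, where $U=\sum_l\langle l\rangle^{-s}(\xi_{(0,l)}-\theta_l)\phi_{(0,l)}$ is independent of $W$. Let $\varepsilon=2^{-\beta R}$ with $R\in\mathbb N$. By (2) and monotonicity, it suffices to show that each of $U$ and $W$ has norm at most $C\varepsilon$ with probability at least $\exp(-C2^R)$.

*The term $U$.* Let $M=\lceil2^{R/q}\rceil$, and require
$$|\xi_{(0,l)}-\theta_l|\le\tfrac12(\langle l\rangle/M)^s\qquad\text{for all }\langle l\rangle\le M.$$
These intervals lie in $[-1,1]$, where the coefficient density is at least $1/5$. Moreover,
$$\sum_{\langle l\rangle\le M}\log\frac M{\langle l\rangle}=\int_1^M\#\{l:\langle l\rangle\le u\}\frac{du}u\lesssim M^q.$$
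So the event has probability at least $e^{-CM^q}$. On it, these coordinates contribute $O(M^{-2a})$ to $\|U\|^2$. Independently, the other coordinates contribute $O(M^{-2a})$ with probability at least $1/2$, by Markov's inequality. Since $M^{-a}\le\varepsilon$ and $M^q\lesssim2^R$, the claim for $U$ follows.

*The term $W$.* Let $W_r$ be the projection of $W$ onto $V_{2^r}$, and set $W_{-1}=0$. By Markov's inequality and a union bound, with probability at least $1/2$,
$$\|W-W_r\|\le C2^{R-r}2^{-\beta r}\qquad(-1\le r\le R).$$
On this event, for $0\le r\le R$, the increment $W_r-W_{r-1}$ lies in a fixed ball of radius $C\varepsilon2^{(1+\beta)(R-r)}$ and dimension $O(2^r)$. That ball has an $\varepsilon2^{r-R}$-net of size at most $\exp(C2^r(1+R-r))$.

Adding one point from each net produces at most $\exp(C2^R)$ points, and $W$ lies within $C\varepsilon$ of one of them. Thus some fixed $v$ satisfies
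$$\mathbb P(\|W-v\|\le C\varepsilon)\ge\exp(-C2^R).$$

It remains to centre this ball. Write a finite partial sum of $W$ as $A\xi$. Projecting $v$ onto the range of $A$ shows that $\{\xi:\|A\xi-v\|\le u\}$ is contained in a translate of $\{\xi:\|A\xi\|\le u\}$. Theorem 1.2 and convergence of the partial sums in probability give
$$\mathbb P(\|W\|\le3u)\ge\mathbb P(\|W-v\|\le u).$$
Taking $u=C\varepsilon$ finishes the proof. ∎

**Proof of (i).** Suppose $T$ fixes the invariant functions. Apply Lemma A.1 with $\Lambda=\{0\}\times\{1,\dots,M\}^q$ and $u_\nu=\phi_\nu$. Here $D=M^q$ and $\sigma\sqrt D\gtrsim M^{-a}$, so $K_T(\varepsilon)\gtrsim\varepsilon^{-q/a}$.

For $T=\mathcal Q$ or $T={\rm Id}$, let $V_j$ be spanned by the $T\phi_\nu$ with $|\nu|\le j^{1/d}$. Since $\|T\phi_\nu\|\le\sqrt2$,
$$\mathbb E\,{\rm dist}(W,V_j)^2\le2\sum_{|\nu|>j^{1/d}}\langle\nu\rangle^{-2s}\lesssim j^{-2\beta_{\rm raw}}.$$
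Lemma A.2 gives the upper bound for both operators.

Now let $P_X\ge\frac12{\rm Leb}$, so that $\|f\|_{L^2({\rm Leb})}\le\sqrt2\|f\|$. Lemma A.1 for Lebesgue measure, with $\Lambda=\{1,\dots,L\}^d$ and $u_\nu=\phi_\nu$, yields $K_{\rm Id}(\varepsilon)\gtrsim\varepsilon^{-1/\beta_{\rm raw}}$. Finally, $\mathcal Q_{\rm Haar}$ is bounded and has $W=0$, so Lemma A.2 applies to it with $\beta=a/q$. ∎

In (ii) and (iv) we use the following observation. If $\mathcal Qe_\nu=\sum_\omega c_\omega e_\omega$ with real $c_\omega$, then $\mathcal Q\phi_\nu=\sum_\omega c_\omega\phi_\omega$.

**Proof of (ii).** Set $N_0=1$, and for $i\ge1$ define
$$N_i=2k\,2^{ki}N_{i-1},\qquad v_i=N_i\,(1,2^i,\dots,2^{(k-1)i}),\qquad w_i=\frac\eta{i(i+1)}.$$
Take
$$\kappa(z,\cdot)=(1-\eta){\rm Leb}+\sum_{i\ge1}w_i\,\delta_{z_1v_i}.$$
For $m\neq0$, this gives
$$\mathcal Qe_\nu=\sum_jw_j\,e_{(0,\omega_j(\nu))},\qquad\omega_j(\nu)=l+(m\cdot v_j,0,\dots,0).$$

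Let $\Lambda=\{1,\dots,2^i\}^k\times\{0,\dots,2^i-1\}^q$. For $\nu\in\Lambda$, the first coordinate of $\omega_j(\nu)$ is at least $N_j$. If $j\le i$, it is also less than $2k2^{ki}N_j$. It therefore lies in $[N_i,N_{i+1})$ exactly when $j=i$.

The map $\omega_i$ is injective on $\Lambda$. Indeed, reducing its first coordinate modulo $N_i$ recovers $l_1$, and uniqueness of base-$2^i$ expansions then recovers $m$.

Lemma A.1 thus applies with $u_\nu=\phi_{(0,\omega_i(\nu))}$, $D=2^{di}$ and $\sigma\sqrt D\ge c\,i^{-2}D^{-\beta_{\rm raw}}$. Choose the largest $i$ for which this last quantity is at least $30\varepsilon$. Then $i\lesssim\log(1/\varepsilon)$ and $D\gtrsim(\varepsilon i^2)^{-1/\beta_{\rm raw}}$, which proves the claim. ∎

**Proof of (iii).** Put $p_m(z)=\int p(g,z)e^{2\pi{\rm i}m\cdot g}\,dg$, so that $\mathcal Qe_{(m,l)}=p_m\,e_{(0,l)}$. Let $S_M$ denote Fourier truncation to degree $M$ in $z$. Parseval's identity and $t$-smoothness give
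$$\sum_m\|p_m\|^2\lesssim1,\qquad\sum_m\|p_m-S_Mp_m\|^2\lesssim M^{-2t}.\tag{3}$$

Let $L=\lceil j^{1/d}\rceil$ and $M=\lceil j^{1/q}\rceil$. Let $V_j$ be spanned by the $\mathcal Q\phi_\nu$ with $|\nu|\le L$ and the real trigonometric polynomials in $z$ of degree at most $2M$. Then $\dim V_j\lesssim j$, and
$${\rm dist}(\mathcal Q\phi_\nu,V_j)^2\le\begin{cases}0&\text{if }|\nu|\le L,\\ 2\|p_m-S_Mp_m\|^2&\text{if }|l|\le M,\\ 2\|p_m\|^2&\text{always.}\end{cases}$$
Uniformly in $m$,
$$\sum_{l:\,|\nu|>L}\langle\nu\rangle^{-2s}\le\sum_l\max(L,|l|)^{-2s}\lesssim L^{-2a},\qquad\sum_{|l|>M}\langle\nu\rangle^{-2s}\lesssim M^{-2a}.$$
The coefficients are independent and centred, with variance at most one. Summing over $m$ with (3) therefore gives
$$\mathbb E\,{\rm dist}(W,V_j)^2\le\sum_\nu\langle\nu\rangle^{-2s}{\rm dist}(\mathcal Q\phi_\nu,V_j)^2\lesssim M^{-2t}L^{-2a}+M^{-2a}\lesssim j^{-2\beta_t}.$$
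Lemma A.2 concludes the proof. ∎

**Proof of (iv).** We construct a density whose averaging operator sends all frequencies in a $d$-dimensional cube to distinct frequencies on the $q$-dimensional quotient.

Fix $i\ge1$, and put $L=L_i=2^{qi}$, $M=M_i=2^{di}$ and $N=kqi$. Read a string $b\in\{0,1\}^N$ in two ways:

- as $k$ binary numbers of $qi$ digits, giving $m(b)\in\{0,\dots,L-1\}^k$;
- as $q$ binary numbers of $ki$ digits, giving $w(b)\in\{0,\dots,M/L-1\}^q$.

Both maps are bijective and linear in the digits. Hence there are characters $\chi_1,\dots,\chi_N$ of $\mathbb T^d$ with
$$\prod_r\chi_r^{b_r}=e_{(-m(b),\,Lw(b))}.$$
Starting from $A_0=B_0=1$, define
$$A_r=A_{r-1}+\chi_rB_{r-1},\qquad B_r=A_{r-1}-\chi_rB_{r-1}.$$
By induction, $A_N=\sum_b\zeta_b\,e_{(-m(b),Lw(b))}$ with signs $\zeta_b=\pm1$. The parallelogram law gives $|A_N|^2+|B_N|^2=2^{N+1}=2L^k$. With $\mathbf 1=(1,\dots,1)$, the function
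$$h_i=(2L^k)^{-1/2}\,e_{(-L\mathbf 1,0)}\,A_N$$
therefore satisfies $|h_i|\le1$. Its degree is at most $M_i$, and its pose frequencies lie in $-[L_i,2L_i)^k$.

Define
$$p=1+\gamma\sum_{i\ge1}M_i^{-t}\,{\rm Re}\,h_i,\qquad\gamma=\eta(2^{dt}-1).$$
Then $\|p-1\|_\infty\le\eta$ and $\int p(g,z)\,dg=1$ for every $z$. Truncating the geometric series shows that $p$ is $t$-smooth.

Let $\Lambda$ consist of the frequencies $\nu=(L\mathbf 1+m(b),\,l)$ with $b\in\{0,1\}^N$ and $l\in\{0,\dots,L-1\}^q$. The bands $[L_i,2L_i)$ are disjoint, and each $\overline{h_i}$ has only positive pose frequencies. So exactly one term of $p$ survives the integration over $g$:
$$\mathcal Qe_\nu=\frac\gamma2\,M^{-t}(2L^k)^{-1/2}\,\zeta_b\,e_{(0,\,Lw(b)+l)}.$$
The frequencies $Lw(b)+l$ are distinct. Lemma A.1 applies with $u_\nu=\phi_{(0,Lw(b)+l)}$, $D=L^d=M^q$ and
$$\sigma\sqrt D\gtrsim M^{-t}L^{-k/2-s+d/2}=D^{-(t/q+a/d)}.$$
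Consecutive values of $D$ have a fixed ratio. Hence $K_{\mathcal Q}(\varepsilon)\gtrsim\varepsilon^{-1/(t/q+a/d)}$ for all small $\varepsilon$. Together with (i), this gives $K_{\mathcal Q}(\varepsilon)\gtrsim\varepsilon^{-1/\beta_t}$, and (iii) supplies the matching upper bound. ∎

## B. Appendix: Injectivity of the Averaging Operator

For the proof of Theorem 3.2, norms are those of $L^2(P_0)$. Since $\mathcal Q_pf=\mathcal Q_1(pf)$, we have $\|\mathcal Q_p\|\le2$ and $\|\mathcal Q_p-\mathcal Q_{p'}\|\le\|p-p'\|_\infty$.

**Lemma B.1.** *Suppose $\mu$ has no atoms, and let $E\subset L^2(P_0)\setminus\{0\}$ be compact and nonempty. Then*
$$\mathcal U_E=\Big\{p\in\mathcal D_\eta:\ \min_{f\in E}\|\mathcal Q_pf\|>0\Big\}$$
*is open and dense.*

*Proof.* Openness follows from the Lipschitz bound above. For density, fix $p\in\mathcal D_\eta$ and $0<\lambda<1$. Let $(A_j)_{j\ge1}$ be a countable algebra that generates the Borel sets of the input space. Put
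$$h_j=1_{A_j}-\mathcal Q_11_{A_j},\qquad p_0=(1-\lambda)p+\lambda,\qquad p_j=p_0+\lambda\eta h_j\quad(j\ge1).$$
Every $p_j$ lies in $\mathcal D_\eta$ and within $2\lambda\eta$ of $p$.

The operators $\mathcal Q_{p_j}$ have no common nonzero null vector. If all of them annihilate $f$, then
$$0=\int h_jf\,dP_0=\int_{A_j}(f-\mathcal Q_1f)\,dP_0\qquad(j\ge1).$$
So $f$ is invariant, and $f=\mathcal Q_{p_0}f=0$. By compactness, there is an $r$ for which
$$\Phi(f)=\frac1r\sum_{j=0}^{r-1}\|\mathcal Q_{p_j}f\|^2$$
has a positive minimum on $E$.

We now interleave these densities across the orbits. As an atomless standard probability space, $(\mathcal Z,\mu)$ is isomorphic to $([0,1],{\rm Leb})$ up to null sets. Define
$$J_N(z)=\lfloor rNz\rfloor\bmod r,\qquad p^{(N)}(g,z)=p_{J_N(z)}(g,z).$$
Again $p^{(N)}$ lies in $\mathcal D_\eta$ and within $2\lambda\eta$ of $p$. Each indicator $1_{\{J_N=j\}}$ converges weak-$*$ in $L^\infty$ to $1/r$. Thus
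$$\|\mathcal Q_{p^{(N)}}f\|^2=\sum_{j=0}^{r-1}\int_{\{J_N=j\}}(\mathcal Q_{p_j}f)^2\,d\mu\longrightarrow\Phi(f).$$
The maps $f\mapsto\|\mathcal Q_{p^{(N)}}f\|$ are $2$-Lipschitz, so the convergence is uniform on $E$. Hence $p^{(N)}\in\mathcal U_E$ for large $N$. Since $\lambda$ was arbitrary, $\mathcal U_E$ is dense. ∎

**Proof of Theorem 3.2.** Borel probability measures on a separable Hilbert space are tight. Choose increasing compact sets $C_n$ whose union $S$ has prior mass one. The sets
$$E_n=\{f-f':\ f,f'\in C_n,\ \|f-f'\|\ge1/n\}$$
are compact and omit zero. By Lemma B.1 and Baire's theorem, the intersection of the $\mathcal U_{E_n}$ over nonempty $E_n$ is a dense $G_\delta$. For each $p$ in it, $\mathcal Q_p$ is injective on $S$, and Lemma 3.1 applies. ∎

For Theorem 3.4, we use a classical independence property of exponentials.

**Lemma B.2.** *Let $q_1,\dots,q_r$ be real polynomials on $\mathbb R^N$ with nonconstant pairwise differences. If $a_1,\dots,a_r$ are piecewise polynomial and $\sum_ia_ie^{q_i}=0$ a.e., then every $a_i$ vanishes a.e.*

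*Proof.* Take a common refinement of the pieces and fix a piece of positive measure. On it, the $a_i$ agree with polynomials $\tilde a_i$. The analytic function $\sum_i\tilde a_ie^{q_i}$ vanishes on a set of positive measure, and hence everywhere.

Suppose some $\tilde a_i$ is nonzero. Choose $v$ at which the leading homogeneous parts of all nonzero $\tilde a_i$, and of all $q_i-q_j$ with $i\ne j$, do not vanish. Along $x=\lambda v$ with $\lambda\to\infty$, each $q_i-q_j$ tends to $+\infty$ or $-\infty$ at least linearly. One nonzero term then dominates the sum, which is a contradiction. ∎

**Proof of Theorem 3.4.** Let $w$ be the Gaussian density. Each $g\in\mathcal G$ has $|\det g|=1$, so
$$\mathcal Qf(x)=\frac{\sum_{g\in\mathcal G}w(gx)f(gx)}{\sum_{g\in\mathcal G}w(gx)}=\frac{\sum_{i=1}^rw(g_ix)\,(\mathcal Af)(g_ix)}{\sum_{i=1}^rw(g_ix)},$$
where $g_1,\dots,g_r$ represent the cosets $\mathcal G_0g$. In particular, $\mathcal Q=\mathcal Q\mathcal A$.

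The functions $w(g_i\,\cdot)$ are distinct probability densities, so no two are proportional. Their logarithms are therefore polynomials with nonconstant pairwise differences. By Lemma B.2, a piecewise polynomial $f$ with $\mathcal Qf=0$ has $\mathcal Af=0$.

By inner regularity, some $\sigma$-compact set $S$ of piecewise polynomial functions has prior mass one. Differences of such functions are piecewise polynomial, so $\mathcal Q$ is injective on the $\sigma$-compact set $\mathcal A(S)$. Apply Lemma 3.1 to $\mathcal A_*\rho$ and $\mathcal A_*\Pi$. ∎

## C. Appendix: Example for a Vanishing KL Reduction

**Example C.1.** Beck and Ochs (Example D.1) consider linear functions on $\mathbb R^2$, with the group that swaps the coordinates. The weights have prior $\mathcal N(0,I)$ and posterior $\mathcal N((1,0),I)$. Uniform averaging annihilates $x_1-x_2$ and lowers the divergence from $1/2$ to $1/4$.

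Now let the inputs have law $\mathcal N((\lambda,0),I)$. The operator $\mathcal Q$ fixes $x_1+x_2$ and maps $x_1-x_2$ to
$$(x_1-x_2)\tanh\frac{\lambda(x_1-x_2)}2.$$
For every $\lambda\ne0$, these two images are linearly independent. The divergence after averaging is therefore exactly $1/2$, however small the shift.
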